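# The communication price of confidence regions for distributed stochastic optimization with correlated agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence region for the solution of a distributed stochastic optimization problem depends on the covariance of the sum of the agents' gradient noises. The plug-in region of Zhao and Liu for stochastic gradient tracking assumes that these noises are uncorrelated. We ask how many bits the agents must exchange to do without this assumption. With the assumption, $\mathcal O(\log(1/\varepsilon))$ bits calibrate a valid region whose expected volume is within a factor $1+\varepsilon$ of the oracle volume. Without it, the cost is of order $1/\varepsilon$, however weak the correlations are. For $n$ agents on a complete graph in dimension $d$, we find the exact constant: $B$ bits leave an excess volume of $(n-1)d^2\chi^2_\beta(d)/(16B\log 2)$. On a general network, we bound the factor that replaces $n-1$ from both sides by ball-packing numbers. It is of order $n$ on square grids and expanders, and of order $n\log n$ on rings, which is the worst possible. The lower bounds allow unlimited samples, arbitrary interaction and regions of any shape.

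**Key words:** confidence regions, distributed stochastic optimization, correlated noise, communication complexity, stochastic gradient tracking method

## 1 Introduction

Consider $n\ge2$ agents on a connected undirected graph who jointly solve the distributed stochastic optimization (DSO) problem

$$\min_{x\in\mathbb R^d} f(x)=\sum_{j=1}^n \mathbb E[g_j(x;\zeta_j)]. \tag{1}$$

Agent $j$ sees only samples of $\zeta_j$ and talks only to its neighbors. The variables $\zeta_1,\dots,\zeta_n$ may be dependent, as they are when sensors observe a common environment.

Zhao and Liu [15] showed that the Polyak–Ruppert average of the distributed stochastic gradient tracking (DSGT) method [11] is asymptotically normal with covariance $\mathbf H^{-1}S\mathbf H^{-1}$. Here $\mathbf H=\nabla^2f(x^*)$ and $S=\mathrm{Cov}(\sum_j\nabla g_j(x^*;\zeta_j))$. No agent observes this sum, and they point out that the gradient tracker does not converge to it. Their plug-in estimator therefore relies on the separability condition

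$$S=\sum_{j=1}^n\mathrm{Cov}(\nabla g_j(x^*;\zeta_j)). \tag{2}$$

Their batch-means estimator does not need (2), but it draws on the whole stream of real-valued messages sent by DSGT. Our question is how much communication a confidence region really needs once (2) is no longer assumed. We require the nominal coverage and measure the loss by the expected volume in excess of the oracle ellipsoid.

Covariance estimators for stochastic approximation have mainly been compared by their error after a given number of iterations; see [4], and [1] for recent lower bounds. Bit budgets have been studied for point estimation of correlations. Hadar and Shayevitz [8] introduced the protocol in which one party announces the index of its largest sample. Hadar, Liu, Polyanskiy and Shayevitz [7] proved that its risk $1/(2B\log2)$ is asymptotically minimax for two interacting parties with scalar observations. This is the result closest to ours. Rahmani, Yassaee and Aref [12] treat covariance matrices up to logarithmic factors, and [13] treats sparse ones. The lower bounds of [12] for many agents merge them into two coalitions. For our problem such a reduction loses both the factor $n$ and the topology.

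Estimating $S$ also resembles estimating the second frequency moment of a sum of vectors. For that problem, with worst-case inputs, [14] gives multi-party lower bounds up to logarithmic factors, and [9] gives protocols whose cost is logarithmic in the diameter. The streaming lower bounds of [2,3] gain a logarithmic factor by adding information over scales, an idea that we also use.

The paper makes three contributions.

1. **An exact constant.** On the complete graph, the least excess volume attainable with $B$ bits under weak correlations is asymptotically $(n-1)d^2\chi_\beta^2(d)/(16B\log2)$. No network does better. The lower bound combines a Fisher information inequality for many parties with an identity for the volume of an arbitrary region.
2. **The effect of the network.** Let $\theta(L)$ be $L/n$ times the largest number of disjoint balls of radius $L$. On every graph, the factor that replaces $n-1$ lies, up to constants, between
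$$n\Big(1+\max_L\theta(L)^3\log L\Big)\quad\text{and}\quad n\Big(1+\sum_{L=2,4,16,256,\dots}\theta(L)\log L\Big),$$
where $L$ is at most the diameter. This characterizes the networks with the worst order $n\log n$. It gives order $n$ whenever balls grow at least like $L^{1+\eta}$.
3. **Confidence regions for (1).** Our protocols turn DSGT into asymptotically valid confidence regions without (2). For a Gaussian instance of (1), both bounds hold for the total communication of arbitrary algorithms.

Section 2 sets up the model. Section 3 proves the lower bounds, Section 4 constructs the protocols, and Section 5 applies both to problem (1).

## 2 Notation and preliminary conditions

Logarithms are natural unless a base is shown. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information, $|\mathcal C|$ for the volume of $\mathcal C\subset\mathbb R^d$, $\sigma$ for the uniform law on the unit sphere, and $\gamma_S$ for $N(0,S)$. Fix $\beta\in(0,1)$ and let $\chi=\chi^2_\beta(d)$ be the upper $\beta$-quantile of the $\chi^2$ law with $d$ degrees of freedom. Put

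$$\mathcal E_S=\{z:z^\intercal S^{-1}z\le\chi\},\qquad c_0=\frac{d^2\chi}{16\log 2}.$$

The graph $\mathcal G$ has vertex set $\mathcal V$ and diameter $D$. For an integer $1\le L\le D$, let $\mathcal P(L)$ be the largest number of disjoint balls of radius $L$, and let $\theta(L)=L\mathcal P(L)/n$. The balls can be chosen so that all their spheres of radius at most $L$ are nonempty. This is automatic if $\mathcal P(L)\ge2$, and otherwise we center the ball at an end of a diameter. In particular $\theta(L)\le1$.

Let $\Gamma=(\Gamma_{ij})$ be the $nd\times nd$ joint covariance of the vectors $\nabla g_j(x^*;\zeta_j)$, so that $S=\sum_{i,j}\Gamma_{ij}$. Fix $\kappa\ge2$ and define

$$\mathcal K=\{\Gamma:\kappa^{-1}I\preceq\Gamma\preceq\kappa I\},\qquad \mathcal K_\delta=\{\Gamma\in\mathcal K:\|\Gamma-\mathrm{diag}(\Gamma_{11},\dots,\Gamma_{nn})\|\le\delta\}.$$

In $\mathcal O(\cdot)$ and $o(\cdot)$, the quantities $\mathcal G,d,\beta,\kappa$ are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$.

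With weights $a_{ij}$, stepsizes $\alpha_k$ and $y_{i,0}=\nabla g_i(x_{i,0};\zeta_{i,0})$, DSGT is the recursion

$$x_{i,k+1}=\sum_ja_{ij}x_{j,k}-\alpha_ky_{i,k},\qquad y_{i,k+1}=\sum_ja_{ij}y_{j,k}+\nabla g_i(x_{i,k+1};\zeta_{i,k+1})-\nabla g_i(x_{i,k};\zeta_{i,k}).$$

Let $\hat x_{i,k}=k^{-1}\sum_{t<k}x_{i,t}$. The following assumption is used only in Theorem 10.

**Assumption 1.** (i) The vectors $(\zeta_{1,t},\dots,\zeta_{n,t})$ are i.i.d. in $t$, and $\Gamma\in\mathcal K$.

(ii) Each $\nabla g_j(\cdot;\zeta_j)$ has a square-integrable Lipschitz constant.

(iii) $\sqrt k(\hat x_{i,k}-x^*)\xrightarrow{d}N(0,\mathbf H^{-1}S\mathbf H^{-1})$ for each $i$, and agent 1 has an estimator $\hat{\mathbf H}_k\to\mathbf H\succ0$ in probability.

Under the conditions of [15], part (iii) is given by Theorem 4 and equation (26) there. Neither involves (2).

What remains to be found is the shape $\mathcal E_S$. We isolate this task in the following model.

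**Definition 1 (Protocols).** Let $z_t=(z_{1,t},\dots,z_{n,t})$, $t\le N$, be i.i.d. $N(0,\Gamma)$, where $N$ is as large as the designer wishes. Agent $j$ holds $z_{j,1},\dots,z_{j,N}$, and all agents share independent randomness. A *$B$-bit protocol* has at most $B$ steps. In each step, an agent fixed in advance broadcasts one bit to its neighbors. The bit is a function of the agent's *view*, which consists of its data, the shared randomness and the bits it has heard. Finally agent 1 outputs a Borel set $\mathcal C\subset\mathbb R^d$, measurably determined by its view.

The protocol is *valid* if $\mathbb E_\Gamma\gamma_S(\mathcal C)\ge1-\beta$ for all $\Gamma\in\mathcal K$. Its *excess volume* is $\varepsilon(\Gamma)=\mathbb E_\Gamma|\mathcal C|/|\mathcal E_S|-1$.

Let $\varepsilon_\delta(B)$ be the infimum of $\sup_{\Gamma\in\mathcal K_\delta}\varepsilon(\Gamma)$ over valid $B$-bit protocols. The lower and upper *prices* of the network are

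$$\underline\Lambda(\mathcal G)=\lim_{\delta\downarrow0}\liminf_{B\to\infty}\frac{B\varepsilon_\delta(B)}{c_0},\qquad \overline\Lambda(\mathcal G)=\lim_{\delta\downarrow0}\limsup_{B\to\infty}\frac{B\varepsilon_\delta(B)}{c_0}. \tag{3}$$

A statement about $\Lambda(\mathcal G)$ refers to both.

**Remark 1.** If validity is required only for block diagonal $\Gamma$, then $\mathcal O(\log(1/\epsilon))$ bits give excess volume $\mathcal O(\epsilon)$. Each agent sends to agent 1 a bounded, rounded estimate of $\Gamma_{jj}$ that has error at most $\epsilon^2$ with probability $1-\epsilon^2$. Agent 1 multiplies the sum by $1+\epsilon$ and outputs the corresponding ellipsoid. The inflation gains coverage of order $\epsilon$, while the errors lose $\mathcal O(\epsilon^2)$.

Our first lemma is a quantitative form of the Neyman–Pearson argument. For a unit vector $u$, put $\tau_u(S)=1/(n\,u^\intercal S^{-1}u)$. Define the *defect* of a set by

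$$\mathrm{Def}_S(\mathcal C)=\frac1{|\mathcal E_S|}\int_{\mathcal C\triangle\mathcal E_S}\big|1-e^{(\chi-z^\intercal S^{-1}z)/2}\big|\,dz.$$

**Lemma 1.** *There is $\nu=\nu(d,\beta)>0$ such that, for all $S\succ0$ and all $\mathcal C$,*

$$\frac{|\mathcal C|}{|\mathcal E_S|}-1=\frac{\gamma_S(\mathcal C)-(1-\beta)}{\nu}+\mathrm{Def}_S(\mathcal C). \tag{4}$$

*(a) If $S'=S^{1/2}(I+E)S^{1/2}$, with $I+E$ in a compact set of positive definite matrices, then*
$$\mathrm{Def}_S(\mathcal E_{S'})=\frac{d\chi}8\int(u^\intercal Eu)^2d\sigma(u)+\mathcal O(\|E\|^3).$$

*(b) Let $0<\delta\le1/2$. Each $\mathcal C$ determines numbers $\hat\tau_u\in[1-\delta,1+\delta]$ such that, whenever $\|S/n-I\|\le\delta$,*
$$\mathrm{Def}_S(\mathcal C)\ge(1-\mathcal O(\delta))\frac{d\chi}8\int(\hat\tau_u-\tau_u(S))^2d\sigma(u).$$

**Proof.** Let $\phi$ be the density of $\gamma_S$ and $\phi_0$ its value on the boundary of $\mathcal E_S$. Then $\nu=\phi_0|\mathcal E_S|$ does not depend on $S$. Integrating the nonnegative function $(1_{\mathcal C}-1_{\mathcal E_S})(1-\phi/\phi_0)$ gives (4).

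Use the coordinates $z=\sqrt{n\chi t}\,u$, in which $\mathcal E_S=\{t\le\tau_u(S)\}$. The defect is the integral over $\mathcal C\triangle\mathcal E_S$, with respect to $dt\,d\sigma(u)$, of

$$\frac{|\mathcal E_{nI}|}{|\mathcal E_S|}\,\frac d2\,t^{d/2-1}\big|1-e^{\chi(1-t/\tau_u(S))/2}\big|.$$

If $\|S/n-I\|\le\delta$ and $|t-1|\le\delta$, this equals $(1+\mathcal O(\delta))\frac{d\chi}4|t-\tau_u(S)|$.

For (a), a linear change of variables reduces to $S=nI$. Then $\tau_u(S')=1+u^\intercal Eu+\mathcal O(\|E\|^2)$, and we integrate between $1$ and $\tau_u(S')$.

For (b), let $\hat\tau_u$ be $1-\delta$ plus the length of $\{t\in[1-\delta,1+\delta]:\sqrt{n\chi t}\,u\in\mathcal C\}$. Within this interval, let $m_+$ be the length that $\mathcal C$ includes above $\tau_u(S)$, and $m_-$ the length that it omits below. The integral of $|t-\tau_u(S)|$ over these two sets is at least
$$(m_+^2+m_-^2)/2\ge(m_+-m_-)^2/2=(\hat\tau_u-\tau_u(S))^2/2.\qquad\square$$

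## 3 Lower bounds on the price of a network

We first bound the information that agent 1 can acquire about the correlations. In Lemmas 2 and 3 the protocol is deterministic. For $U\subset\mathcal V$, let $\Pi_U$ be all the bits broadcast by the agents in $U$. We say that $U$ *separates* a partition of $\mathcal V$ into groups if every edge between different groups has both ends in $U$. The next lemma is the usual rectangle property [10].

**Lemma 2.** *Suppose that $U$ separates a partition. Then the view of each agent is a function of $\Pi_U$ and the data of its group. If the groups have independent data, their data remain independent given $\Pi_U$.*

**Proof.** Given a candidate value $\varpi$ of $\Pi_U$, each group can simulate its own part of the protocol, reading from $\varpi$ all bits that arrive from outside. By induction on the steps, $\Pi_U=\varpi$ exactly when every simulation reproduces its own part of $\varpi$. In that case the simulations agree with the real run. So $\{\Pi_U=\varpi\}$ is a product set, and both claims follow. $\square$

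Suppose that the data $v_1,\dots,v_N$ are $N(0,I)$. If $\Delta$ is symmetric with zero diagonal blocks, the score for the perturbation $I+s\Delta$ at $s=0$ is $\Psi_\Delta=\frac12\sum_tv_t^\intercal\Delta v_t$. The Fisher information of agent 1 is

$$J(\Delta)=\mathbb E\big(\mathbb E[\Psi_\Delta\mid\text{view of agent }1]\big)^2.$$

**Lemma 3.** *Suppose that $U$ separates a partition. Let $K_1,\dots,K_Q$, $Q\ge2$, be sets of $h$ agents each, lying in distinct groups, and let $v_K$ be the data of their union. Put*

$$P=\frac{n}{h^2Q(Q-1)}\sum_{l\ne l'}\mathbf 1_{K_l}\mathbf 1_{K_{l'}}^\intercal.$$

*Then $P$ has zero diagonal, $\mathbf 1^\intercal P\mathbf 1=n$, and*

$$\int J(P\otimes uu^\intercal)\,d\sigma(u)\le\frac{2n^2}{d\,(hQ)^2(Q-1)}\,\mathsf I(v_K;\Pi_U). \tag{5}$$

**Proof.** Fix $u$. Let $X_l=X_l^u\in\mathbb R^N$ have entries $h^{-1/2}\sum_{j\in K_l}u^\intercal v_{j,t}$. These are independent standard normal vectors, and

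$$\Psi_{P\otimes uu^\intercal}=\frac n{hQ(Q-1)}F,\qquad F=\sum_{l<l'}\langle X_l,X_{l'}\rangle.$$

Let $m_l$ and $C_l$ be the conditional mean and covariance of $X_l$ given $\Pi_U$. We condition on an event of positive probability, so $C_l\succ0$. Put

$$T=\sum_{l<l'}\langle X_l-m_l,X_{l'}-m_{l'}\rangle.$$

Every term of $T$ has a centered factor from outside the group of agent 1. By Lemma 2, $T$ has mean zero given $\Pi_U$ and the data of that group, and hence given the view of agent 1.

Given $\Pi_U$, the difference $F-T$ is affine in the independent centered vectors $X_l-m_l$, so it is orthogonal to $T$. Distinct terms of $T$ are also orthogonal. Therefore

$$\mathbb E(\mathbb E[F\mid\text{view}])^2\le\mathbb E(F-T)^2=\mathbb EF^2-\mathbb ET^2=\sum_{l<l'}\mathbb E[N-\mathrm{tr}(C_lC_{l'})].$$

The eigenvalues of $C_lC_{l'}$ are positive, and $1-x\le-\log x$. Hence

$$N-\mathrm{tr}(C_lC_{l'})\le-\log\det C_l-\log\det C_{l'}.$$

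The normal law maximizes entropy for a given covariance, so $-\mathbb E\log\det C_l\le2\mathsf I(X_l;\Pi_U)$. Thus

$$J(P\otimes uu^\intercal)\le\frac{2n^2}{(hQ)^2(Q-1)}\sum_l\mathsf I(X_l^u;\Pi_U).$$

For an orthonormal basis $u_1,\dots,u_d$, the $Qd$ vectors $X_l^{u_a}$ are independent functions of $v_K$. Consequently $\sum_{a,l}\mathsf I(X_l^{u_a};\Pi_U)\le\mathsf I(v_K;\Pi_U)$. Averaging over a uniformly random basis gives (5). $\square$

For $n=2$ and $d=1$, inequality (5) gives $J\le2B\log2$, which [7] obtained from a symmetric strong data-processing inequality. The proof above works for any number of groups and charges only the bits that separate them. Both features are needed below.

Next we pass from information to volume. As in [7], we combine the van Trees argument [5] with a shift of the correlation by shared randomness.

**Lemma 4.** *Let $P$ be a random symmetric matrix taking finitely many values, each with zero diagonal and $\mathbf 1^\intercal P\mathbf 1=n$. Suppose that, for all $B$, every deterministic $B$-bit protocol on $\mathcal G$ satisfies*

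$$\mathbb E_P\int J(P\otimes uu^\intercal)\,d\sigma(u)\le\bar J:=\frac{2B\log2}{d\lambda}.$$

*Then for each $0<\delta\le1/2$ there is a prior $\pi$ on $\mathcal K_\delta$ such that, uniformly over all $B$-bit protocols, valid or not,*

$$\int\mathbb E_\Gamma\mathrm{Def}_S(\mathcal C)\,d\pi(\Gamma)\ge(1-\mathcal O(\delta)-o(1))\frac{c_0\lambda}B\qquad(B\to\infty). \tag{6}$$

*In particular $\underline\Lambda(\mathcal G)\ge\lambda$.*

**Proof.** Work on the affine space of symmetric $\Gamma$ with all $\Gamma_{jj}=I$. Let $\pi$ be a density that is the square of a smooth function supported in $\|\Gamma-I\|\le\delta$. On this set $\|S/n-I\|\le\delta$.

Let $\Delta=P\otimes uu^\intercal$. The derivative in direction $\Delta$ satisfies $\partial_\Delta S=nuu^\intercal$, so $\partial_\Delta\tau_u(S)=1$. Also $\int(\partial_\Delta\pi)^2/\pi\le A$ for a constant $A$ that does not depend on $P$, $u$ or the protocol.

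For small $s$, data with covariance $\Gamma+s\Delta$ can be written as $z_t=\xi_t+\sqrt{1-\delta}\,v_t$, with independent

$$\xi_t\sim N(0,\Gamma-(1-\delta)I),\qquad v_t\sim N\big(0,I+s\Delta/(1-\delta)\big).$$

Given $\xi$ and the shared randomness, we have a deterministic protocol in $v$. Let $J_\Gamma(\Delta)$ be the average of its Fisher information. By hypothesis, $\mathbb E_P\int J_\Gamma(\Delta)\,d\sigma\le\bar J$. With $\hat\tau_u$ from Lemma 1(b), the Cauchy–Schwarz inequality gives

$$|\partial_\Delta\mathbb E_\Gamma\hat\tau_u|\le(1-\delta)^{-1}\big(J_\Gamma(\Delta)\,\mathbb E_\Gamma(\hat\tau_u-\tau_u)^2\big)^{1/2}.$$

The function $\partial_\Delta[\pi\,\mathbb E_\Gamma(\hat\tau_u-\tau_u)]$ has integral zero, so

$$1=\int(\partial_\Delta\pi)\,\mathbb E_\Gamma(\hat\tau_u-\tau_u)+\int\pi\,\partial_\Delta\mathbb E_\Gamma\hat\tau_u.$$

Average over $P$ and $u$, and apply the Cauchy–Schwarz inequality again:

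$$1\le\Big(\sqrt A+\frac{\sqrt{\bar J}}{1-\delta}\Big)^2\iint\mathbb E_\Gamma(\hat\tau_u-\tau_u)^2\,d\sigma\,d\pi.$$

Since $d\chi/(8\bar J)=c_0\lambda/B$, Lemma 1(b) gives (6). For a valid protocol, (4) gives $\varepsilon(\Gamma)\ge\mathbb E_\Gamma\mathrm{Def}_S(\mathcal C)$, which proves the last claim. $\square$

**Theorem 5 (Lower bounds).** *(i) Every network satisfies $\underline\Lambda(\mathcal G)\ge n-1$.*

*(ii) Let $O_1,\dots,O_q\subset\mathcal V$ and $L\ge1$. Suppose that the layers*
$$W_{p,t}=\{j:\mathrm{dist}(j,O_p)=t\},\qquad 1\le p\le q,\quad 0\le t\le L,$$
*are pairwise disjoint and contain at least $w\ge1$ agents each. Then*

$$\underline\Lambda(\mathcal G)\gtrsim\Big(\frac{qwL}n\Big)^2qL\log L. \tag{7}$$

*In particular, $\underline\Lambda(\mathcal G)\gtrsim n\,\theta(L)^3\log L$ for all $L\le D$.*

**Proof.** For (i), use Lemma 3 with $U=\mathcal V$, singleton groups, $h=1$ and $Q=n$. Since $\mathsf I(v_K;\Pi_U)\le B\log2$, Lemma 4 applies with $\lambda=n-1$.

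For (ii), note that $qwL\le n$, so (i) covers $L<27$. Otherwise let $3^m\le L<3^{m+1}$ with $m\ge3$. Consider a deterministic protocol with $N(0,I)$ data.

*Step 1: Gates.* For $1\le t\le3^m$, let *gate $t$* be the set $\bigcup_p(W_{p,t-1}\cup W_{p,t})$. If $t<t'$, every edge leaving the annulus $W_{p,t}\cup\dots\cup W_{p,t'-1}$ has both ends in gate $t$ or both ends in gate $t'$. For a set $T$ of indices, write $\Pi[T]$ for the bits broadcast from the corresponding gates.

For $s\le3^m$ a power of 3 and $1\le a\le s$, put

$$T_{s,a}=\{a,a+s,a+2s,\dots\}\cap[1,3^m],\qquad \Phi_s=\sum_{a=1}^s\mathsf H(\Pi[T_{s,a}]).$$

Each agent belongs to at most two gates, so $0\le\Phi_s\le2B\log2$.

*Step 2: The information at one scale.* Let $s\in\{1,3,\dots,3^{m-3}\}$ and $a\le s$. Split $T_{s,a}$ into the three sets $T^i=T_{3s,a+is}$, $i=0,1,2$. Consecutive gates of $T^0$ bound a total of $Q=q(3^{m-1}/s-1)\ge8$ annuli, each with $3s$ layers. These gates separate the partition of $\mathcal V$ into the annuli and the remainder.

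In each annulus choose $h=sw$ agents from the middle $s$ layers. Let $K$ be the set of chosen agents and $P_{s,a}$ the matrix of Lemma 3. Since $Q-1\gtrsim qL/s$ and $hQ\gtrsim qwL$,

$$\int J(P_{s,a}\otimes uu^\intercal)\,d\sigma\lesssim\frac{n^2s}{d(qwL)^2qL}\,I_{s,a},\qquad I_{s,a}:=\mathsf I(v_K;\Pi[T^0]). \tag{8}$$

*Step 3: Summing over scales.* The gates of $T^1\cup T^2$ separate the union of the middle layers from its complement. The gates of $T^0$ lie in the complement. By Lemma 2, $v_K$ and $\Pi[T^0]$ are independent given $\Pi[T^1\cup T^2]$. Hence

$$I_{s,a}\le\mathsf I(\Pi[T^1\cup T^2];\Pi[T^0])\le\sum_{i=0}^2\mathsf H(\Pi[T^i])-\mathsf H(\Pi[T_{s,a}]).$$

Summing over $a$ gives $\sum_aI_{s,a}\le\Phi_{3s}-\Phi_s$. The sum over $s$ telescopes, so $\sum_{s,a}I_{s,a}\le2B\log2$.

Now choose $s$ uniformly among its $m-2$ values, then $a$ uniformly in $\{1,\dots,s\}$, and let $P=P_{s,a}$. By (8),

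$$\mathbb E_P\int J(P\otimes uu^\intercal)\,d\sigma\lesssim\frac{n^2B}{d(qwL)^2qL(m-2)}.$$

Since $m-2\gtrsim\log L$, Lemma 4 gives (7). For the last claim, take $w=1$ and let the $O_p$ be the centers of a largest packing. $\square$

The logarithm in (7) has a simple interpretation. At each scale, information about the middle of an annulus must cross two interleaved families of gates. Their messages are therefore redundant, and these redundancies add up over the scales.

## 4 Estimation of the covariance matrix with few bits

We now give two estimators of $S$. The following lemma turns either of them into a valid protocol.

**Lemma 6.** *Suppose that $B$ bits give agent 1 a symmetric matrix $\hat S$ such that, uniformly on $\mathcal K$,*

$$\mathbb E\hat S-S=o(B^{-1}),\qquad \mathbb E\|\hat S-S\|^3=\mathcal O(B^{-3/2}),\qquad B\,\mathbb E[(\hat S-S)^{\otimes2}]\to V(\Gamma).$$

*Suppose also that $V$ is continuous, and that agent 1 has a uniformly consistent estimator $\hat V$ of $V(\Gamma)$. Put*
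$$v(\Gamma,u)=\lim_{B\to\infty} B\,\mathbb E\big(u^\intercal S^{-1/2}(\hat S-S)S^{-1/2}u\big)^2.$$
*Then for large $B$ there is a valid protocol such that, uniformly on $\mathcal K$,*

$$B\varepsilon(\Gamma)\to\frac{d\chi}8\int v(\Gamma,u)\,d\sigma(u). \tag{9}$$

*Its output is a centered ellipsoid whose axes are bounded above and below.*

**Proof.** The eigenvalues of $S$ lie in $[n/\kappa,n\kappa]$. Clip those of $\hat S$ to $[n/(2\kappa),2n\kappa]$. By the third moment bound, this changes the first two moments by $\mathcal O(B^{-3/2})$.

Output $\mathcal E_{\tilde S}$ with $\tilde S=(1+\hat t/B)\hat S$, where $\hat t$ is a bounded statistic. The map $(S,S')\mapsto\gamma_S(\mathcal E_{S'})$ is smooth. The number $\psi=\frac{d}{dt}\gamma_S(\mathcal E_{(1+t)S})|_{t=0}$ is positive and does not depend on $S$. Taylor's formula gives a continuous function $a$ such that

$$\mathbb E\gamma_S(\mathcal E_{\tilde S})=1-\beta+\frac{a(S,V(\Gamma))+\psi\,\mathbb E\hat t+o(1)}B.$$

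Take $\hat t=\eta-\hat a/\psi$, where $\hat a$ is $a(\hat S,\hat V)$ clipped to a bounded interval containing all true values. The coverage is then $1-\beta+(\psi\eta+o(1))/B$, uniformly in $\Gamma\in\mathcal K$ and $\eta\in[0,1]$.

Let $\eta=\eta_B\to0$ slowly enough. Then the protocol is valid, and its coverage is $1-\beta+o(1/B)$. Identity (4) and Lemma 1(a) give (9). $\square$

### 4.1 Selection method

On the complete graph, each agent uses the largest-sample device of [8] in each of $d$ directions. Let $b=\lfloor\log_2B\rfloor$ and $r=\lfloor(B-\sqrt B)/(ndb)\rfloor$. Let $m_b$ be the mean of the maximum of $2^b$ independent standard normal variables. We use three standard facts: $m_b^2\sim2b\log2$, the variance of the maximum tends to zero, and the centered maximum is 1-sub-Gaussian.

**Algorithm 1 (Selection method).**

1. Agent $i$ computes the empirical second moment matrix of $B^4$ samples. It clips the eigenvalues to $[1/\kappa,\kappa]$, rounds the entries to multiples of $B^{-2}$, and broadcasts the result $\tilde\Gamma_i$.
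2. For each agent $i$ and each $a\le d$, set aside $r$ fresh blocks of $2^b$ time indices. For each block, agent $i$ broadcasts the index $t$ that maximizes $e_a^\intercal\tilde\Gamma_i^{-1/2}z_{i,t}$.
3. Each agent $j\ne i$ averages its own samples at these $r$ indices. It broadcasts the average $\bar z_j^{ia}$, clipped to $[-B,B]^d$ and rounded to multiples of $B^{-2}$.
4. Set $\hat\Gamma_{ii}=\tilde\Gamma_i$ and $\hat\Gamma_{ij}=m_b^{-1}\sum_a\tilde\Gamma_i^{1/2}e_a(\bar z_j^{ia})^\intercal$ for $j\ne i$. Let $\hat S$ be the symmetric part of $\sum_{i,j}\hat\Gamma_{ij}$.

Step 2 uses at most $B-\sqrt B$ bits, and the other steps use $\mathcal O(\log B)$.

**Theorem 7 (Exact price of the complete graph).** *If $\mathcal G$ is complete, then $\underline\Lambda(\mathcal G)=\overline\Lambda(\mathcal G)=n-1$.*

**Proof.** By Theorem 5(i), only the upper bound is needed. The error $\tilde\Gamma_i-\Gamma_{ii}$ is $\mathcal O(B^{-2})$ in every $L^p$, uniformly on $\mathcal K$.

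Condition on Step 1 and fix $i,a$. Put
$$\mathbf p=\tilde\Gamma_i^{-1/2}e_a,\qquad \varsigma^2=\mathbf p^\intercal\Gamma_{ii}\mathbf p,\qquad \rho=(\Gamma_{ji}\mathbf p/\varsigma)_{j\le n}\in\mathbb R^{nd}.$$
Each sample decomposes as $z_t=\rho Y_t+\eta_t$. Here $Y_t=\mathbf p^\intercal z_{i,t}/\varsigma$ is standard normal, and $\eta_t\sim N(0,\Gamma-\rho\rho^\intercal)$ is independent of it.

The selected indices depend only on the $Y_t$. So the average of the selected samples is $\rho\bar Y+\bar\eta$, where $\bar Y$ is the mean of $r$ independent maxima and $\bar\eta\sim N(0,(\Gamma-\rho\rho^\intercal)/r)$ is independent of $\bar Y$. This average has mean $m_b\rho$. After centering and multiplication by $\sqrt r$, it is uniformly sub-Gaussian with covariance $\Gamma-\rho\rho^\intercal+o(1)$. Clipping and rounding change it by $\mathcal O(B^{-2})$ in every $L^p$. The averages for different pairs $(i,a)$ are independent.

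Since $\sum_a\tilde\Gamma_i^{1/2}e_ae_a^\intercal\tilde\Gamma_i^{-1/2}=I$ and $\varsigma=1+\mathcal O(B^{-2})$ in $L^p$, we get $\mathbb E\hat\Gamma_{ij}=\Gamma_{ij}+\mathcal O(B^{-2})$. Moreover $rm_b^2\sim2B\log2/(nd)$. The moment conditions of Lemma 6 follow, with a continuous $V$. For $\hat V$, evaluate $V$ at the projection of $\hat\Gamma$ onto $\mathcal K$.

Now let $\Gamma$ be block diagonal, so that the components of $\rho$ with $j\ne i$ vanish. Put $\lambda_i=u^\intercal S^{-1/2}\Gamma_{ii}S^{-1/2}u$. Then $\sum_i\lambda_i=1$ and

$$v(\Gamma,u)=\frac{nd}{2\log2}\sum_i\lambda_i(1-\lambda_i)\le\frac{(n-1)d}{2\log2}.$$

The limit in (9) is therefore at most $c_0(n-1)$ on $\mathcal K_0$. It is continuous on the compact set $\mathcal K$, so letting $\delta\downarrow0$ proves the claim. $\square$

For comparison, $M$ exact independent copies of the summed noise give variance $2/M$ in each standardized direction. The proof of Lemma 6 then gives excess volume $d\chi/(4M)$. So $B$ bits are worth $4B\log2/((n-1)d)$ such copies. For large $n$, this is about $2.77$ exact copies for each bit per agent and coordinate.

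### 4.2 Aggregation method

On a general graph we add up coarsely quantized samples inside the network. A partial sum of $s$ terms needs about $\log s$ bits per coordinate. We route the sums so that few agents have to carry the large ones.

**Theorem 8 (Upper bound on every network).** *Let $L_i=2^{2^i}$ for $i\ge0$. Then*

$$\overline\Lambda(\mathcal G)\lesssim\Theta(\mathcal G):=n\Big(1+\sum_{i:\,L_i\le D}\theta(L_i)\log L_i\Big)\lesssim n\log(2D). \tag{10}$$

*The bound also holds with $\mathcal K$ in place of $\mathcal K_\delta$ in the definition of the price.*

**Proof.** The second inequality follows from $\theta\le1$ and $\log L_{i+1}=2\log L_i$.

*Step 1: Quantization.* We use $M$ samples and subtractive dither [6]. Let $U_{j,t}$ be shared, independent and uniform on $[0,1)^d$. Agent $j$ forms $\hat z_{j,t}=\lfloor z_{j,t}+U_{j,t}\rfloor$, coordinatewise. The errors $\hat z_{j,t}-U_{j,t}+\frac12\mathbf 1-z_{j,t}$ are independent, uniform on a centered unit cube, and independent of the data.

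The sum of the $\hat z_j$ over a fixed set of $s$ agents is a vector in $\mathbb Z^{Md}$. Its entries have mean zero and variance at most $(\kappa+1)s$. Put $\varrho=\lceil2\sqrt{(\kappa+1)s}\rceil$. By independence over $t$ and a Chernoff bound, its $\ell_1$ norm exceeds $Md\varrho$ with probability exponentially small in $M$. In that case zero is sent instead. The number of possible messages is at most

$$2^{Md}\binom{Md(1+\varrho)}{Md}\le(2e(1+\varrho))^{Md}.$$

So the partial sum can be sent over one edge with $\lesssim Md\log(2+s)$ bits.

*Step 2: Routing.* For $L_i\le D$, let $Z_i$ be the centers of a largest packing by balls of radius $L_i$. For the first index with $L_i>D$, let $Z_i=\{1\}$. In both cases every agent is within distance $2L_i$ of $Z_i$. To begin, each agent sends its vector to a nearest point of $Z_0$. This costs $\lesssim Mdn$ bits.

Suppose that $L_i\le D$ and that the partial sums are held by the points of $Z_i$. Give each $x\in Z_i$ a destination as follows.

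- If $\mathrm{dist}(x,Z_{i+1})\le3L_i$, the destination is a nearest point of $Z_{i+1}$, which keeps the message for the next stage.
- Otherwise, walk $3L_i$ steps towards $Z_{i+1}$ and then go to a nearest point of $Z_i$. This destination is at least $L_i$ closer to $Z_{i+1}$ than $x$ is.

In decreasing order of distance to $Z_{i+1}$, each $x$ adds what it has received for this stage to what it holds. The result is relayed to its destination, over at most $5L_i$ edges. Let $s_x$ be the number of agents that contribute to this message.

The initial distance to $Z_{i+1}$ is at most $2L_i^2$, so each agent contributes to at most $3L_i$ of these messages. Thus $\sum_xs_x\le3L_in$. Write $\theta_i=\theta(L_i)$, so that $Z_i$ has $n\theta_i/L_i$ points. By Jensen's inequality, the cost of the stage is at most a constant times

$$Md\,L_i\sum_{x\in Z_i}\log(2+s_x)\le Md\,n\theta_i\log\Big(2+\frac{3L_i^2}{\theta_i}\Big)\lesssim Md\,n\Big(\theta_i\log L_i+\frac1{L_i}\Big).$$

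The last step uses $\theta\log(1/\theta)\le\theta\log L+1/L$. All stages together cost at most $CMd\,\Theta(\mathcal G)$ bits, where $C$ depends only on $\kappa$. Take $M=\lfloor B/(Cd\,\Theta(\mathcal G))\rfloor$.

*Step 3: Estimation.* Outside an event of exponentially small probability, agent 1 obtains

$$Y_t=\sum_j\big(\hat z_{j,t}-U_{j,t}+\tfrac12\mathbf 1\big),\qquad t\le M.$$

Each $Y_t$ is an $N(0,S)$ vector plus an independent sum of $n$ uniform vectors. Hence $\hat S=M^{-1}\sum_tY_tY_t^\intercal-\frac n{12}I$ is an unbiased average of i.i.d. matrices with bounded moments. All messages are polynomially bounded in $M$, so the exceptional event has an exponentially small effect on these moments.

The limit $V$ depends continuously on $S$ alone and can be estimated by substituting $\hat S$. So Lemma 6 applies. The variable $u^\intercal S^{-1/2}Y_t$ has variance at most $1+\kappa/12$ and kurtosis at most 3. Therefore $v(\Gamma,u)\lesssim\lim B/M\lesssim d\,\Theta(\mathcal G)$ on all of $\mathcal K$, and (9) gives (10). $\square$

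**Corollary 9 (Prices of some networks).**

*(i) If all balls of radius $L\le D$ contain at least $cL^{1+\eta}$ agents, where $c,\eta>0$, then $\Lambda\asymp n$, with constants that also depend on $c$ and $\eta$.*

*(ii) The ring and the path have $\Lambda\asymp n\log n$.*

*(iii) The $w\times\ell$ grid with $w\le\ell$ has $\Lambda\asymp n+\ell\log\ell$.*

*(iv) A sequence of networks with $n\to\infty$ has price of order $n\log n$ if and only if there are radii $L_n$ such that $\log L_n/\log n$ and $\theta(L_n)$ are eventually bounded away from zero.*

**Proof.** In (i), $\theta(L)\le L^{-\eta}/c$, so the sum in (10) is bounded. In (ii), $\theta(D)\ge1/3$ and $D\ge n/3$. In (iii), $\theta(L)\lesssim1/L+1/w$ gives the upper bound. For the lower bound, use Theorem 5(i) and (7), with $q=1$, $O_1$ a side of $w$ agents and $L=\ell-1$.

Sufficiency in (iv) follows from Theorems 5 and 8. For necessity, Theorem 8 gives $\sum_i\theta(L_i)\log L_i\ge c\log n$ for some $c>0$ and all large $n$. The terms with $\log L_i<\frac c8\log n$ contribute at most $\frac c4\log n$. So do the terms with $\theta(L_i)<c/8$. Some term is therefore of neither kind. $\square$

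The price is not governed by the spectral gap, which enters the convergence bounds for DSGT. With Metropolis weights, the ring and two equal cliques joined by an edge both have a gap of order $n^{-2}$. Their prices are of order $n\log n$ and $n$ respectively.

## 5 Confidence regions for the optimal solution

The gradient noise in (1) need not be Gaussian. The agents can nevertheless produce the data of Definition 1 without communicating, by a Gaussian multiplier bootstrap with shared multipliers.

After $k$ iterations, let $G_{j,t}=\nabla g_j(\hat x_{j,k};\zeta_{j,t})$ for $t<k$, and let $\bar G_j$ be their mean. With shared independent standard normal variables $\omega_{l,t}$, agent $j$ computes

$$z_{j,l}=k^{-1/2}\sum_{t<k}\omega_{l,t}(G_{j,t}-\bar G_j),\qquad l\le N. \tag{11}$$

Given the samples, the $z_l$ are i.i.d. $N(0,\Gamma_k)$, where $\Gamma_k$ is the joint sample covariance of the $G_{j,t}$.

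**Theorem 10 (DSGT regions without separability).** *Suppose that Assumption 1 holds. Fix a valid protocol from Section 4, run it on (11), and put*
$$\mathcal R_k=\hat x_{1,k}+k^{-1/2}\hat{\mathbf H}_k^{-1}\mathcal C.$$
*Then $\lim_k\mathbb P(x^*\in\mathcal R_k)\ge1-\beta$. The ratio of $|\mathcal R_k|$ to the oracle volume $|k^{-1/2}\mathbf H^{-1}\mathcal E_S|$ converges in distribution to a variable with mean $1+\varepsilon(\Gamma)$.*

**Proof.** By Assumption 1(ii) and (iii), $k^{-1}\sum_t\|G_{j,t}-\nabla g_j(x^*;\zeta_{j,t})\|^2\to0$ in probability. The law of large numbers then gives $\Gamma_k\to\Gamma$ in probability.

Since $N$ is fixed, $N(0,\Gamma_k)^{\otimes N}$ converges to $N(0,\Gamma)^{\otimes N}$ in total variation, in probability. So, with probability tending to one, $\mathcal C$ can be coupled to equal an ellipsoid $\mathcal C'$ that is independent of the samples and has the law of the output under $\Gamma$.

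Finally $\sqrt k\hat{\mathbf H}_k(x^*-\hat x_{1,k})\xrightarrow{d}N(0,S)$. The coverage therefore tends to $\mathbb E\gamma_S(\mathcal C')\ge1-\beta$, and the volume ratio tends in distribution to $|\mathcal C'|/|\mathcal E_S|$. $\square$

Theorem 10 does not count the messages that produce the center and the Hessian estimate. We end with an instance of (1) in which every bit is counted. Let

$$g_j(x;\zeta_j)=\tfrac12\|x-\zeta_j\|^2,\qquad(\zeta_1,\dots,\zeta_n)\sim N(\mu,\Gamma),\qquad\|\mu\|\le1,\quad\Gamma\in\mathcal K.$$

Then $x^*=n^{-1}\sum_j\mu_j$. Consider all algorithms that use $k$ samples per agent and $B_k$ bits in total, sent as in Definition 1, and give agent 1 a region $\mathcal R$ with coverage at least $1-\beta$ for all $(\mu,\Gamma)$. This class includes any valid region built from DSGT with finite-precision messages. Let $\tilde\varepsilon_\delta(k)$ be the infimum over the class of

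$$\sup_{\|\mu\|\le1,\ \Gamma\in\mathcal K_\delta}\frac{\mathbb E|\mathcal R|}{|(n\sqrt k)^{-1}\mathcal E_S|}-1.$$

**Theorem 11 (Total communication).** *Suppose that $B_k/\log k\to\infty$ and $B_k\le k^{1/3}$. Then Theorems 5, 7 and 8 remain true when $B\varepsilon_\delta(B)$ in (3) is replaced by $B_k\tilde\varepsilon_\delta(k)$ and $k\to\infty$.*

**Proof.** *Lower bounds.* Given $\Gamma$, draw $\mu\sim N(0,k^{-1/6}I-\Gamma/k)$. The vector $\bar\zeta$ of local sample means is then $N(0,k^{-1/6}I)$, whatever $\Gamma$ is. A fixed orthogonal transformation in time turns the samples into $\sqrt k\,\bar\zeta$ and $k-1$ i.i.d. $N(0,\Gamma)$ vectors that are independent of $(\mu,\bar\zeta)$. We may therefore treat $\bar\zeta$ as shared randomness. So

$$\mathcal C=\Big\{z:\|z\|\le\log k,\ \ \frac1n\sum_j\bar\zeta_j+\frac z{n\sqrt k}\in\mathcal R\Big\}$$

is the output of a $B_k$-bit protocol.

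The vector $Z=\sqrt k\sum_j(\mu_j-\bar\zeta_j)$ has law $\gamma_S$. It belongs to $\mathcal C$ whenever $x^*\in\mathcal R$ and $\|Z\|\le\log k$. Its covariance with the standard normal vector $k^{1/12}\bar\zeta$ is $\mathcal O(k^{-5/12})$. Their joint law is thus within $\mathcal O(k^{-5/12})$ of the product law in total variation. The events $\|\mu\|>1$ and $\|Z\|>\log k$ have probabilities smaller than any power of $1/k$.

It follows that $\mathbb E_\Gamma\gamma_S(\mathcal C)\ge1-\beta-o(1/B_k)$. Since $|\mathcal C|=\mathcal O(\log^dk)$, the excess volume of $\mathcal C$ on $\mathcal K_\delta$ is at most the worst-case excess of $\mathcal R$ plus $o(1/B_k)$. Now apply (4) and (6), with the values of $\lambda$ found in Theorem 5.

*Upper bounds.* Send the local means to agent 1, clipped to $[-2,2]^d$ and rounded to multiples of $1/k$. This takes $\mathcal O(\log k)=o(B_k)$ bits. Outside an exponentially unlikely event, it moves the standardized center by $\mathcal O(k^{-1/2})$.

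Spend the remaining bits on a protocol of Section 4, designed for $2\kappa$ and run on (11). Here (11) depends only on the centered samples and the multipliers, so $\mathcal C$ is independent of $\bar\zeta$. The protocol is valid for $\Gamma_k$ except with exponentially small probability, and $\mathbb E\|\Gamma_k-\Gamma\|=\mathcal O(k^{-1/2})$. Hence $\mathbb E\gamma_S(\mathcal C)\ge1-\beta-\mathcal O(k^{-1/2})$.

Dilating $\mathcal C$ by $1+k^{-2/5}$ absorbs this loss and the error in the center. It adds $o(1/B_k)$ to the excess volume. The convergence in (9) is uniform and its limit is continuous, so replacing $\Gamma$ by $\Gamma_k$ does not change that limit. $\square$

The experiment in [15] has $n=20$, $d=3$ and $\beta=0.05$. For these values the leading term on the complete graph is about $120.5/B$, so a 1% excess volume corresponds to about 600 bits per agent.

Two questions remain open. The exact constant is determined here only for complete graphs and weak correlations. Also, the bounds (7) and (10) do not match on every graph, for example when a small fraction of the agents forms a long path attached to a clique.
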